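# Sharp Covering Numbers of Quantum States in Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N(\epsilon)$ be the least number of states needed to approximate every state on $\mathbb C^d$ within quantum relative entropy $\epsilon$. In their study of quantum maximum likelihood prediction, Sreekumar and Weinberger showed that $N(\epsilon)\le(65d/\epsilon)^{d^2+d-1}$ for $\epsilon\le1$. We determine $\log N(\epsilon)$ up to universal factors for all $d\ge2$ and $0<\epsilon\le\log d-\frac12$, and we find the sharp constants for small and large radii. With $L=\log(1/\epsilon)$ and $\epsilon\le\frac12$,
$$\log N(\epsilon)=\frac{d^2-1}{2}L-\frac{d^2}{2L}+O\big(d^2L^{-6/5}+d\log d\big).$$
When $\epsilon\to\infty$ and $\log d-\epsilon\to\infty$, we obtain $\log N(\epsilon)\sim d^2e^{-\epsilon-1}/\epsilon$. A main tool is the exact distribution of the relative entropy between an arbitrary fixed state and a Bogoliubov–Kubo–Mori random state.

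*Keywords:* Quantum relative entropy, covering numbers, quantum maximum likelihood prediction, random quantum states.

## 1. Introduction

Replacing a continuum of models by a finite list is a basic step in statistics and source coding. Under log loss, the price of this step is a relative entropy, and the shortest list with a given price defines a covering number. Such numbers control minimax risk and redundancy (Yang and Barron, 1999).

The quantum version of this question arises in the work of Sreekumar and Weinberger (2026). They embed a data distribution as a state on a $d$-dimensional Hilbert space and predict by minimizing quantum relative entropy over a model class $\Sigma$. Their guarantees for this quantum maximum likelihood predictor (QMLP) require $\Sigma$ to approximate the embedded states within relative entropy $\epsilon$. Any $\epsilon$-covering of the state space meets this requirement. Their Proposition 3 constructs one with at most $(65d/\epsilon)^{d^2+d-1}$ elements when $\epsilon\le1$.

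Here we ask how small such a class can be. For small radii, the exponent can be halved and the factor $65d$ can be replaced by a factor that tends to $1$ as $d\to\infty$ and $\epsilon\to0$. Neither the exponent nor this constant can be lowered further. The approach to $1$ is only logarithmic in $\epsilon$, and we trace this to states with very small eigenvalues. Large radii, which correspond to less than one bit per parameter, follow a different law.

### 1.1. Contributions

Throughout, $d\ge2$ and all constants are universal.

1. We show that $\log N(\epsilon)\asymp d^2\log(1+e^{-\epsilon}/\epsilon)$ for $0<\epsilon\le\log d-\frac12$ (Theorem 1(i)).
2. For $\epsilon\le\frac12$, we prove upper and lower bounds that agree up to $O(d^2L^{-6/5}+d\log d)$ (Theorem 1(ii)). They identify the second-order term $-d^2/(2L)$ whenever $L\to\infty$ and $L\log d=o(d)$.
3. We prove that $\log N(\epsilon)\sim d^2e^{-\epsilon-1}/\epsilon$ when both $\epsilon$ and $\log d-\epsilon$ tend to infinity (Theorem 1(iii)).
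4. We show that the relative entropy from a fixed state to a Bogoliubov–Kubo–Mori (BKM) random state has the law of a classical divergence to a Dirichlet vector (Theorem 2). Consequently, the probability that it is at most $\epsilon$ does not depend on the fixed state, up to a factor $e^{O(d)}$.

### 1.2. Related work

Coverings of the probability simplex in Kullback–Leibler (KL) divergence were studied by Tang (2022). Compton et al. (2026) sharpened the upper bound for bounded radii by comparison with Hellinger coverings. That comparison does not transfer directly to states, because near the boundary, rotating eigenvectors costs an extra logarithmic factor in relative entropy. The only earlier bound on $N(\epsilon)$ that we know of is the one quoted above. The coefficient $(d^2-1)/2$ is familiar from universal quantum coding in fixed dimension (Hayashi, 2010; see also Hayden et al., 2026). Our lower bound for small radii borrows from that literature the use of the Schur–Weyl distribution.

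The BKM ensemble was introduced by Miller (2025), who computed its normalization and related it to a Muttalib–Borodin ensemble (Forrester and Wang, 2017). Sohail and Wei (2026) computed its mean entropy. The mean and variance of relative entropy are known for the Hilbert–Schmidt and Bures–Hall ensembles (Wei, 2025; Wei and Wei, 2026).

The logarithm of the unnormalized BKM matrix is a Pólya ensemble with Gumbel weight (Förster et al., 2017, Examples 2.12). Parts (i) and (ii) of our Lemma 1 are instances of that theory and of the work of Olshanski and Vershik (1996), and we prove them only for completeness. The device of drawing centers at random and then repairing the gaps goes back to Rogers (1957).

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal S(\mathbb H_d)$ be the set of states on $\mathbb H_d=\mathbb C^d$. Logarithms are natural, $\log_+x=\max\{\log x,0\}$, and $a\wedge b=\min\{a,b\}$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The letters $c,C$ denote positive universal constants that may change between occurrences. The constants implicit in $O(\cdot)$ and $\asymp$ are also universal. Set
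$$m=\frac{d(d-1)}2,\qquad \nu=\frac{d^2-1}2,\qquad \beta(\epsilon)=(1-e^{-\epsilon})^\nu .$$
We use the elementary bounds
$$\epsilon^\nu e^{-\nu\epsilon}\le\beta(\epsilon)\le(\epsilon\wedge1)^\nu,\qquad \beta(a\epsilon)\ge a^\nu\beta(\epsilon)\quad(0<a\le1),\tag{1}$$
and Stirling's formula in the form $\Gamma(x+\frac12)\asymp(x/e)^x$ for $x\ge0$.

### 2.2. Quantum Relative Entropy

Let $\mathsf D(\rho\|\sigma)=\operatorname{Tr}[\rho(\log\rho-\log\sigma)]$, with value $\infty$ unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. We need four known facts.

First, data processing and the Hellinger lower bound on KL divergence give, for every orthogonal projection $Q$,
$$\Big(\sqrt{\operatorname{Tr}[Q\rho]}-\sqrt{\operatorname{Tr}[Q\sigma]}\Big)^2\le \mathsf D(\rho\|\sigma).\tag{2}$$

Second, for $\tau>0$ define the norm $\|X\|_\tau^2=\int_0^\infty\operatorname{Tr}[X(\tau+x)^{-1}X(\tau+x)^{-1}]\,dx$ on Hermitian matrices. Then $\|X\|_I=\|X\|_2$, and $\|X\|_\tau^2\le a^{-1}\|X\|_{\tau'}^2$ whenever $\tau\ge a\tau'$. For states,
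$$\mathsf D(\rho\|\tau)\le\|\rho-\tau\|_\tau^2,\qquad\text{and}\qquad \mathsf D(\rho\|\tau)\ge\tfrac14\|\rho-\tau\|_\tau^2\ \text{ if }\rho\le2\tau.\tag{3}$$
See Gao and Rouzé (2022, Lemmas 2.1 and 2.2).

Third, if $\tau=(1-\delta)\rho+\delta\omega$ is a mixture of states, the identity of Donald (1987) reads
$$(1-\delta)\mathsf D(\rho\|\sigma)+\delta\mathsf D(\omega\|\sigma)=\mathsf D(\tau\|\sigma)+(1-\delta)\mathsf D(\rho\|\tau)+\delta\mathsf D(\omega\|\tau).\tag{4}$$

Fourth, let $\mathcal K$ be a compact convex set of states on which $\mathsf D(\cdot\|\sigma)$ is not identically infinite, and let $\sigma'\in\mathcal K$ be its minimizer. The Pythagorean inequality (Sreekumar and Weinberger, 2026, Theorem 3) states that
$$\mathsf D(\rho\|\sigma)\ge\mathsf D(\rho\|\sigma')+\mathsf D(\sigma'\|\sigma)\quad\text{for all }\rho\in\mathcal K.\tag{5}$$

### 2.3. Two Determinantal Identities

Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$ and $Z_d=\prod_{j=1}^{d-1}j!$. For a Haar unitary $U$ and vectors $s,y\in\mathbb R^d$ with distinct entries, the Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) is
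$$\mathbb E\,e^{\operatorname{Tr}[\operatorname{diag}(s)U\operatorname{diag}(y)U^\dagger]}=Z_d\,\frac{\det[e^{s_iy_j}]}{\Delta(s)\Delta(y)}.\tag{6}$$
For an integer $t\ge m$, let $\mathcal L_t$ be the set of integer vectors $0\le n_1<\dots<n_d$ with sum $t$. Frobenius' formula (Fulton and Harris, 1991, §4.1) gives
$$\Delta(q)\Big(\sum_iq_i\Big)^{t-m}=\sum_{n\in\mathcal L_t}\frac{(t-m)!\,\Delta(n)}{\prod_in_i!}\det[q_j^{n_i}].\tag{7}$$
We also write $J(x)=\Delta(x)/\Delta(\log x)$ for positive vectors $x$. This is the product of the logarithmic means of all pairs $(x_i,x_j)$. Each factor is continuous, increasing and homogeneous of degree one.

## 3. Covering task

A set $\Sigma\subseteq\mathcal S(\mathbb H_d)$ is an *$\epsilon$-covering* if every state $\rho$ has some $\sigma\in\Sigma$ with $\mathsf D(\rho\|\sigma)\le\epsilon$. We write $N(\epsilon)$ for the least size of such a set. The single state $I/d$ shows that $N(\epsilon)=1$ for $\epsilon\ge\log d$.

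In the prediction problem, a distribution $P$ is represented by $\rho_P=\mathbb E_P\big[|\varphi(X)\rangle\langle\varphi(X)|\big]$. If $\varphi$ maps onto the unit sphere, every state has this form. Hence
$$\epsilon^\star(K)=\inf\{\epsilon>0:N(\epsilon)\le K\}$$
is the best approximation error that a class of at most $K$ states can guarantee for all $P$. It is also a lower bound, at every sample size, on the worst-case relative entropy risk of any predictor taking values in such a class.

For small radii, our centers come from the *BKM ensemble*, which is the normalized Riemannian volume of the metric $\|\cdot\|_\tau$ (Miller, 2025). A BKM state is $\sigma_0=U\operatorname{diag}(x)U^\dagger$, where $U$ is Haar and $x$ is an independent probability vector with $x_1<\dots<x_d$. The density of $x$ with respect to $dx_1\cdots dx_{d-1}$ is
$$f(x)=\frac{\Gamma(d^2/2)}{\pi^{d/2}Z_d}\,\frac{\Delta(x)^2}{J(x)\sqrt{x_1\cdots x_d}}.\tag{8}$$

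## 4. Main Results

### 4.1. Covering Numbers

**Theorem 1 (Covering numbers in quantum relative entropy).** *The following hold for every $d\ge2$.*

*(i) **Order of growth.** For $0<\epsilon\le\log d-\frac12$,*
$$\log N(\epsilon)\asymp d^2\log\Big(1+\frac{e^{-\epsilon}}{\epsilon}\Big).$$

*(ii) **Small radii.** For $0<\epsilon\le\frac12$ and $L=\log(1/\epsilon)$,*
$$\log N(\epsilon)=\frac{d^2-1}{2}L-\frac{d^2}{2L}+O\Big(\frac{d^2}{L^{6/5}}+d\log d\Big).$$

*(iii) **Large radii.** For $2\le\epsilon\le\log d-\frac12$,*
$$\log N(\epsilon)=\frac{d^2e^{-\epsilon-1}}{\epsilon}\left(1+O\Big(\frac{\log\epsilon}{\epsilon}+\frac{e^{2\epsilon}}{d^2}\Big)\right).$$

In particular, $(c/\epsilon)^\nu\le N(\epsilon)\le(C/\epsilon)^\nu$ for $\epsilon\le\frac12$. The proof is in Section 5.4. Inverting Parts (ii) and (iii) gives the best accuracy of a model class of prescribed size.

**Corollary 1 (Accuracy of finite model classes).** *If $K=2^{B(d^2-1)}$ and $B,d\to\infty$ at any relative rate, then $\epsilon^\star(K)=(1+o(1))4^{-B}$. If $K=e^{\theta d^2}$ with $\theta\to0$ and $\theta d\to\infty$, then*
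$$\epsilon^\star(K)=\log\tfrac1\theta-\log\log\tfrac1\theta-1+o(1).$$

Thus $B$ bits per real parameter buy accuracy about $4^{-B}$, whereas the earlier bound gives roughly $65d\,2^{-B}$. The intermediate radii in Theorem 1 are handled by the next result, proved in Section 5.2.

**Proposition 1 (Bounds for all radii).** *For every $\epsilon>0$ and integer $1\le r<d$,*
$$\frac{rd\,(\log(d/r)-\epsilon)}{2+\log(d/r)}\le\log N(\epsilon)\le\frac{d^2-1}{2}\log\frac1{1-e^{-\epsilon}}+Cd.$$

### 4.2. Relative Entropy to a Random State

**Theorem 2 (Law of relative entropy).** *Let $\rho$ be any state, with eigenvalues $p_1,\dots,p_d$, and let $\sigma_0$ be a BKM state. Let $(Q_0,Q_1,\dots,Q_d)$ be Dirichlet with parameters $(m,\frac12,\dots,\frac12)$. Then*
$$\mathsf D(\rho\|\sigma_0)\ \overset{\text{law}}{=}\ \sum_{i=1}^dp_i\log\frac{p_i}{Q_i}.\tag{9}$$
*Moreover, for every $\epsilon>0$,*
$$C^{-d}\beta(\epsilon)\le\mathbb P\big(\mathsf D(\rho\|\sigma_0)\le\epsilon\big)\le C^d\beta(\epsilon).\tag{10}$$

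Without the coordinate $Q_0$, the right side of (9) would be the KL divergence to a draw from the classical Jeffreys prior. The entire effect of the random eigenbasis is therefore to waste mass on one extra letter. The proof (Section 5.1) computes a Laplace transform using (6).

The second-order term in Theorem 1(ii) is the log-probability that a BKM state is well conditioned. Let $\mathcal G_u=\{\sigma\in\mathcal S(\mathbb H_d):\sigma\ge e^{-u}I/d\}$.

**Proposition 2 (Volume of well-conditioned states).** *There is a universal $u_0$ such that, for $u\ge u_0$,*
$$-C\Big(\frac{d^2}{u^{5/4}}+d\log d\Big)\le\log\mathbb P(\sigma_0\in\mathcal G_u)+\frac{d^2}{2u}\le C\Big(\frac{d^2}{u^2}+d\Big).$$

This is proved in Section 5.3 and applied with $u\approx L$.

**Remark 1 (Unconditioned BKM centers are suboptimal).** By (10), at least $C^{-d}\epsilon^{-\nu}$ independent BKM centers are needed to cover even one given state with probability $\frac12$. When $L\to\infty$ and $L\log d=o(d)$, this exceeds $N(\epsilon)$ by the factor $\exp\big((1+o(1))d^2/(2L)\big)$.

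## 5. Proofs

### 5.1. Proof of Theorem 2

For an integer $k\ge0$, let $\Lambda_k$ be the unitarily invariant positive matrix whose eigenvalues have density proportional to
$$\Delta(\lambda)\Delta(\log\lambda)\prod_i\lambda_i^{k-1/2}e^{-\lambda_i}.$$
Put $Y_k=\log\Lambda_k$, $T_k=\operatorname{Tr}\Lambda_k$ and $\sigma_k=\Lambda_k/T_k$. By homogeneity, $T_k$ is Gamma with shape $d^2/2+kd$ and is independent of $\sigma_k$. The state $\sigma_0$ is the BKM state.

Let $\psi=\Gamma'/\Gamma$. For $x>0$, we have $\log x\le\psi(x+\frac12)\le\log(x+\frac12)$ and $\psi'(x+\frac12)\le1/x$.

**Lemma 1.** *(i) For Hermitian $S>-(k+\frac12)I$ with eigenvalues $s_i$,*
$$\mathbb E\,e^{\operatorname{Tr}[SY_k]}=\prod_{i=1}^d\frac{\Gamma(s_i+k+\frac12)}{\Gamma(k+\frac12)}.\tag{11}$$

*(ii) Let $\xi_1,\dots,\xi_k$ be independent standard complex Gaussian vectors, independent of $Y_k$, and let $b_j=j-\frac12$. Then $Y_0$ has the law of $Y_k-W_k$, where $W_k=\sum_{j\le k}|\xi_j\rangle\langle\xi_j|/b_j$.*

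*(iii) Let $S\ge sI$ with $s>0$, and let $\mathbb P_S$ be the law of $Y_0$ reweighted proportionally to $e^{\operatorname{Tr}[SY_0]}$. For $x>0$,*
$$\mathbb P_S\big(\|Y_0-\psi(S+\tfrac12I)\|>1+x\big)\le2\cdot81^de^{-sx/4}.$$

*Proof.* (i) Suppose first that the $s_i$ are distinct. By (6) and Andréief's identity, the integral of $e^{\operatorname{Tr}[SY_k]}$ against the unnormalized density equals
$$\frac{Z_d}{\Delta(s)}\int_{\mathbb R_+^d}\det[\lambda_j^{s_i}]\,\Delta(\lambda)\prod_j\lambda_j^{k-1/2}e^{-\lambda_j}\,d\lambda=\frac{d!\,Z_d}{\Delta(s)}\det\big[\Gamma(s_i+k+j-\tfrac12)\big]_{i,j=1}^d .$$
The $(i,j)$ entry is $\Gamma(s_i+k+\frac12)$ times a monic polynomial of degree $j-1$ in $s_i$. The expression therefore equals $d!\,Z_d\prod_i\Gamma(s_i+k+\frac12)$. The integral is convex in $S$ and finite on a dense subset of the stated open set, so it is continuous there. The formula thus holds for all such $S$, and $S=0$ gives the normalization.

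(ii) We have $\mathbb E\,e^{-\langle\xi_j|S|\xi_j\rangle/b_j}=\prod_ib_j/(b_j+s_i)$. By (11), the two Laplace transforms agree near $S=0$.

(iii) Put $A=S+\frac12I$, fix a unit vector $v$, and let $g(\theta)=\operatorname{Tr}\log\Gamma(A+\theta|v\rangle\langle v|)$. By (11), $\mathbb E_S\,e^{\theta\langle v|Y_0|v\rangle}=e^{g(\theta)-g(0)}$, and $g'(0)=\langle v|\psi(A)|v\rangle$. The second derivative $g''(\theta)$ is a convex combination of divided differences of $\psi$ at eigenvalues of $A+\theta|v\rangle\langle v|$. Hence $g''(\theta)\le2/s$ for $|\theta|\le s/2$. Markov's inequality with $\theta=\pm s/2$ gives
$$\mathbb P_S\big(|\langle v|Y_0-\psi(A)|v\rangle|>(1+x)/2\big)\le2e^{-sx/4}.$$
Take a union bound over a $\frac14$-net of the unit sphere with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net (Vershynin, 2018, Chapter 4). ∎

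Dividing (11) by $\mathbb E\,T_k^{\operatorname{Tr}S}$ yields
$$\mathbb E\,e^{\operatorname{Tr}[S\log\sigma_k]}=\frac{\Gamma(d^2/2+kd)}{\Gamma(d^2/2+kd+\operatorname{Tr}S)}\prod_{i=1}^d\frac{\Gamma(s_i+k+\frac12)}{\Gamma(k+\frac12)}.\tag{12}$$
For $k=0$ and $S=t\rho$, the right side is the Dirichlet moment $\mathbb E\prod_{i\ge1}Q_i^{tp_i}$, because $m+d/2=d^2/2$. This proves (9).

Write $D=\mathsf D(\rho\|\sigma_0)$ and $F(x)=\mathbb P(D\le x)$. By (12) and Stirling's formula, uniformly in $\rho$ and $t>0$,
$$\mathbb E\,e^{-tD}=e^{O(d)}\frac{t^t\nu^\nu}{(t+\nu)^{t+\nu}}=e^{O(d)}\max_{x>0}e^{-tx}\beta(x).\tag{13}$$
The maximum is attained at $x=\epsilon$ when $t=\nu/(e^\epsilon-1)$. For this $t$,
$$F(\epsilon)\le e^{t\epsilon}\,\mathbb E\,e^{-tD}\le C^d\beta(\epsilon).\tag{14}$$

For the lower bound, write $Q_i=e^{g_i}/\sum_{j=0}^de^{g_j}$, where the $g_j$ are logarithms of independent Gamma variables. The vector $g$ has a log-concave density, and the right side of (9) is convex in $g$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave.

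Since $0<F(\epsilon)<1$ and $F(\infty)=1$, there is $\kappa>0$ with $F(x)\le F(\epsilon)e^{\kappa(x-\epsilon)}$ for all $x$. For $t=\kappa(1+1/\nu)$,
$$\mathbb E\,e^{-tD}=\int_0^\infty te^{-tx}F(x)\,dx\le(\nu+1)e^{-\kappa\epsilon}F(\epsilon).$$
On the other hand, choosing $x=\kappa\epsilon/t$ in (13) and using (1) gives $\mathbb E\,e^{-tD}\ge C^{-d}e^{-\kappa\epsilon}\beta(\epsilon)$. This proves (10). ∎

### 5.2. Proof of Proposition 1

All our upper bounds use the following lemma. From here on, $\bar\epsilon=(1-d^{-2})^2\epsilon$.

**Lemma 2.** *Suppose a random state $\sigma$ satisfies $\mathbb P(\mathsf D(\rho\|\sigma)\le\bar\epsilon)\ge\alpha>0$ for every state $\rho$. Then*
$$N(\epsilon)\le\alpha^{-1}\Big(Cd^2\log d+\log_+\frac{\alpha}{\beta(\epsilon)}\Big).$$

*Proof.* We first reduce to finitely many targets. Set
$$\delta=d^{-2},\qquad z=\frac{\delta^2(\epsilon\wedge1)}{4d^2},\qquad\eta=\frac{\delta^2z}{64}.$$
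Let $\mathcal N$ be a maximal family of states $\tau\ge zI$ for which the sets $\{\chi:\mathsf D(\tau\|\chi)\le\eta\}$ are pairwise disjoint. By (10) and (1),
$$|\mathcal N|\le C^d/\beta(\eta)\le d^{Cd^2}/\beta(\epsilon).$$

Given $\rho$, put $\rho'=(1-dz)\rho+zI$. By maximality, there are $\tau\in\mathcal N$ and a state $\chi$ with $\mathsf D(\tau\|\chi)\le\eta$ and $\mathsf D(\rho'\|\chi)\le\eta$. Apply (2) to rank-one projections, using $\tau,\rho'\ge zI$ and $\sqrt{\eta/z}=\delta/8$. This shows that $\tau$ and $\rho'$ both lie between $\chi/2$ and $2\chi$, and that
$$\tau\ge(1-\delta/4)^2\rho'\ge(1-\delta)\rho.$$
By (3), $\|\rho'-\tau\|_\chi\le4\sqrt\eta$, so $\|\rho'-\tau\|_\tau^2\le32\eta$. Also $\|\rho-\rho'\|_\tau^2\le\|\rho-\rho'\|_2^2/z\le d^2z$. Hence
$$\|\rho-\tau\|_\tau^2\le2d^2z+64\eta\le\delta^2\epsilon.$$

Write $\tau=(1-\delta)\rho+\delta\omega$ with $\omega$ a state, so that $\omega-\tau=\frac{1-\delta}\delta(\tau-\rho)$. By (3) and (4), whenever $\mathsf D(\tau\|\sigma)\le\bar\epsilon$,
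$$\mathsf D(\rho\|\sigma)\le\frac{\mathsf D(\tau\|\sigma)}{1-\delta}+\frac{\|\rho-\tau\|_\tau^2}{\delta}\le\epsilon .$$
It therefore suffices to cover $\mathcal N$ at radius $\bar\epsilon$. Draw $\lceil\alpha^{-1}\log_+(\alpha|\mathcal N|)\rceil$ independent copies of $\sigma$. On average, at most $1/\alpha$ points of $\mathcal N$ remain uncovered, and we add those points as centers. ∎

**Upper bound.** By (1), $\beta(\bar\epsilon)\ge\beta(\epsilon)/e$. By (10), Lemma 2 applies to $\sigma_0$ with $\alpha=C^{-d}\beta(\epsilon)$.

**Lower bound.** Let $G$ be a $d\times r$ standard complex Gaussian matrix, and let $\mathsf P$ be the projection onto its range. Put $\ell=\log(d/r)$ and $\theta=1/(2+\ell)$. It suffices to show that every state $\sigma$ satisfies
$$\mathbb P\big(\mathsf D(\mathsf P/r\,\|\,\sigma)\le\epsilon\big)\le e^{-\theta rd(\ell-\epsilon)}.\tag{15}$$
By (5) with $\mathcal K=\{\rho:\rho\le I/r\}$, we may assume $\sigma\le I/r$. We may also assume $\sigma>0$, since otherwise the probability is zero. Then $H=\log(d\sigma)\le\ell I$.

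For every real $h\le\ell$,
$$-\log(1-\theta h)\le\frac{\theta h}{1-\theta h}\le\theta(e^h-1).$$
For $h\ge0$, the second inequality holds because $\theta(2+h)\le1$ implies $h/(1-\theta h)\le h+h^2/2$. For $h<0$, it follows from $\theta\le\frac12$ and $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$.

Unitary invariance gives $\mathbb E[GG^\dagger\mid\mathsf P]=d\,\mathsf P$. By Jensen's inequality,
$$\mathbb E\,e^{\theta d\operatorname{Tr}[\mathsf PH]}\le\mathbb E\,e^{\theta\operatorname{Tr}[GG^\dagger H]}=\det(I-\theta H)^{-r}\le e^{r\theta\operatorname{Tr}[d\sigma-I]}=1 .$$
Since $\mathsf D(\mathsf P/r\|\sigma)=\ell-\operatorname{Tr}[\mathsf PH]/r$, Markov's inequality gives (15). ∎

### 5.3. Proof of Proposition 2

We use the representation $Y_0=Y_d-W_d$ from Lemma 1(ii).

**Upper bound.** Put $A=d/u$. If $A<1$, the claim is trivial, so assume $A\ge1$. The variable $T_0$ is independent of $\sigma_0$ and exceeds $d^2/4$ with probability at least $c$. Hence
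$$\mathbb P(\sigma_0\in\mathcal G_u)\le C\,\mathbb P\big(Y_0\ge(\log(d/4)-u)I\big).$$

Let $v_1,\dots,v_d$ be the Gram–Schmidt orthonormalization of $\xi_1,\dots,\xi_d$. The variables $G_j=|\langle v_j,\xi_j\rangle|^2$ are independent Gamma variables with shapes $d-j+1$. By (11), conditionally on the $\xi_j$, the variables $V_j=\langle v_j|Y_d|v_j\rangle$ are independent logarithms of Gamma variables with shape $d+\frac12$. The event on the right above implies the independent events
$$V_j-G_j/b_j\ge\log(d/4)-u,\qquad1\le j\le K:=\lfloor A\rfloor .$$

Put $x_j=b_j/A$ and $\theta_j=A-b_j$. Since $\mathbb E\,e^{\theta_jV_j}\le(2d)^{\theta_j}$, Chernoff's bound with parameter $\theta_j$ shows that the $j$th event has probability at most
$$8^{\theta_j}e^{d(1-x_j)}x_j^{\,d-j+1}\le8^Ae^{d(1-x_j)}x_j^{\,d-A}.$$
Now $\sum_{j\le K}(1-x_j)=K-K^2/(2A)\le A/2$. Stirling's formula gives $\sum_{j\le K}\log x_j\le-A+C$. The product of the bounds is therefore at most $\exp(-dA/2+C(A^2+d))$, as claimed.

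**Lower bound.** The law of $Y_d$ is $\mathbb P_{dI}$. By Lemma 1(iii), there is a universal $C_0$ such that $\|Y_d-(\log d)I\|\le C_0$ with probability at least $\frac12$. If also $\|W_d\|\le u-2C_0$, then the spectrum of $Y_0$ has diameter at most $u$, and $\sigma_0\in\mathcal G_u$.

Write $\xi_j=\sqrt{R_j}\,e_j$. The $R_j$ are Gamma with shape $d$, the $e_j$ are uniform unit vectors, and all are independent. Let $E_K$ be the matrix with columns $e_1,\dots,e_K$. Jensen's inequality and the standard bound $\mathbb E\|[\xi_1,\dots,\xi_K]\|\le\sqrt d+C\sqrt K$ give
$$\mathbb E\|E_K\|\le\frac{\sqrt d+C\sqrt K}{\mathbb E\sqrt{R_1}}\le1+C\sqrt{K/d}.$$
Take $K=\lceil d/\sqrt u\rceil$, and note that $\|E_K\|\ge1$, with equality if $K=1$. By Markov's inequality, with probability at least $\frac12$ we have both $\|E_K\|^2\le1+Cu^{-1/4}$ and $\|E_d\|^2\le C$.

Let $u'=u-C'u^{3/4}$ and $y_j=1\wedge(u'b_j/d)$. If in addition $R_j\le dy_j$ for all $j$, then splitting $W_d$ at $j=K$ gives
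$$\|W_d\|\le u'\|E_K\|^2+\frac dK\|E_d\|^2\le u-2C_0,$$
provided $C'$ and then $u_0$ are large enough.

Put $\phi(y)=y-1-\log y$ for $0<y\le1$ and $\phi(y)=0$ for $y>1$. Then
$$\mathbb P(R_j\le dy_j)\ge e^{-dy_j}\frac{(dy_j)^d}{d!}\ge c\,d^{-1/2}e^{-d\phi(y_j)}.$$
Since $\phi$ is convex, its midpoint sums are bounded by its integral:
$$\sum_j\phi(y_j)\le\frac d{u'}\int_0^1\phi=\frac{d}{2u'}.$$
By independence, $\log\mathbb P(\sigma_0\in\mathcal G_u)\ge-d^2/(2u')-Cd\log d$, which proves the claim. ∎

### 5.4. Proof of Theorem 1

In Part (ii), we may assume that $L$ exceeds a large universal constant. Otherwise the claim only says that $\log N(\epsilon)=O(d^2)$, which follows from Proposition 1.

#### Lower bound in Part (ii)

Set $t=\lceil\nu/\epsilon\rceil$ and $u=L-4\log L$. For $n\in\mathcal L_t$, put $p=n/t$, let $\rho_n=U\operatorname{diag}(p)U^\dagger$ with $U$ Haar, and define
$$w(n)=\frac{(t-m)!\,\Delta(n)^2}{Z_d}\prod_i\frac{p_i^{n_i}}{n_i!}.$$
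For a state $\sigma>0$ with increasingly ordered spectrum $q$, formulas (6) and (7) give
$$\sum_{n\in\mathcal L_t}w(n)\,\mathbb E\,e^{-t\mathsf D(\rho_n\|\sigma)}=J(q).\tag{16}$$
Repeated eigenvalues are included by continuity.

*Step 1: one center covers little weight.* Let $\mathcal L'$ consist of those $n\in\mathcal L_t$ with $p_1\ge e^{-u}/(2d)$. Suppose $n\in\mathcal L'$ and $\mathsf D(\rho_n\|\sigma)\le\epsilon$ for some $U$. Then $\sigma>0$, and von Neumann's trace inequality gives
$$\epsilon\ge\sum_ip_i\Big(\frac{q_i}{p_i}-1-\log\frac{q_i}{p_i}\Big)\ge\frac12\sum_ip_i\log_+^2\frac{q_i}{p_i}.$$
By monotonicity and homogeneity of the logarithmic mean, followed by Cauchy–Schwarz,
$$\log\frac{J(q)}{J(p)}\le d\sum_i\log_+\frac{q_i}{p_i}\le d\Big(2\epsilon\sum_i\frac1{p_i}\Big)^{1/2}\le\frac{2d^2}{L^2}.$$
Thus (16) and Markov's inequality imply, for every state $\sigma$,
$$\sum_{n\in\mathcal L'}\frac{w(n)}{J(p)}\,\mathbb P\big(\mathsf D(\rho_n\|\sigma)\le\epsilon\big)\le e^{t\epsilon+2d^2/L^2}.$$
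Summing over the centers of a covering gives
$$N(\epsilon)\ge e^{-t\epsilon-2d^2/L^2}\sum_{n\in\mathcal L'}\frac{w(n)}{J(p)}.$$

We have $(t-m)!\ge t!\,t^{-m}$ and $\Delta(n)=t^m\Delta(p)$. Stirling's formula gives
$$t!\prod_i\frac{p_i^{n_i}}{n_i!}\ge\frac{C^{-d}\,t^{-(d-1)/2}}{\sqrt{p_1\cdots p_d}},\qquad\frac{e^{-t\epsilon}t^\nu}{\Gamma(d^2/2)}\ge c\,\epsilon^{-\nu}.$$
Comparing with (8), and using $m-\frac{d-1}2=\nu-(d-1)$, we obtain
$$N(\epsilon)\ge C^{-d}e^{-2d^2/L^2}\,\epsilon^{-\nu}\;t^{-(d-1)}\sum_{n\in\mathcal L'}f(n/t).\tag{17}$$

*Step 2: from the sum to an integral.* Let $x_1<\dots<x_d$ be a probability vector with $x_1\ge e^{-u}/d$. Put $x_0=0$ and $t'=t-d^2\ge(1-3\epsilon)t$. The integers $\sum_{j\le i}\lceil t'(x_j-x_{j-1})\rceil$, for $1\le i\le d$, are strictly increasing, and their total lies in $[t',t]$. Distribute the deficit from $t$ as evenly as possible, giving the larger shares to the larger indices. This produces $n\in\mathcal L_t$ with
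$$n_j-n_i\ge t'(x_j-x_i)\quad(i<j),\qquad0\le n_i-t'x_i\le2d .$$

For $p=n/t$, it follows that $\Delta(p)\ge(1-3\epsilon)^m\Delta(x)$ and $x_i/2\le p_i\le(1+6L^{-4})x_i$. Hence $n\in\mathcal L'$ and $f(x)\le e^{Cd^2/L^4}f(p)$. The vectors $x$ producing a given $n$ have volume at most $(4d/t)^{d-1}$. Therefore
$$\mathbb P(\sigma_0\in\mathcal G_u)\le e^{Cd^2/L^4}(4d/t)^{d-1}\sum_{n\in\mathcal L'}f(n/t).$$
Combining this with (17) and Proposition 2 gives
$$\log N(\epsilon)\ge\nu L-\frac{d^2}{2L}-C\big(d^2L^{-5/4}+d\log d\big).$$

#### Upper bound in Part (ii)

If $d<L$, then $d^2/L\le d$, and Proposition 1 with (1) suffices. Assume $d\ge L$ and set
$$k=\lceil d/\sqrt L\rceil,\qquad z=\frac{\epsilon}{dL^{3/4}},\qquad\epsilon_1=(1-L^{-6/5})\epsilon,\qquad u=L+C_1L^{3/4},$$
where the universal constant $C_1\ge1$ is chosen below. Note that $\epsilon_1\le\bar\epsilon$. Let $\mathcal F$ be the set of states with at least $2k$ eigenvalues at most $2\epsilon/k$. We will draw centers from the BKM ensemble conditioned on $\mathcal G_u\cup\mathcal F$.

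*Step 1: the conditioning event is rare.* Use the coupling $Y_0=Y_k-W_k$. Since $W_k\ge0$ has rank at most $k$, we have $T_0\le T_k$, and the $k$th smallest eigenvalue of $Y_k$ is at most the $2k$th smallest eigenvalue of $Y_0$. So if $\sigma_0\in\mathcal F$, then $\sigma_k$ has $k$ eigenvalues at most $2\epsilon/k$. Applying the AM–GM inequality to its other eigenvalues gives
$$\det(d\sigma_k)\le(2e\epsilon d/k)^k\le e^{-kL/2}.$$
Formula (12) with $S=-kI$ gives $\mathbb E\det(d\sigma_k)^{-k}\le(Cd/k)^{kd}$. Since $d\le k\sqrt L$, Markov's inequality yields
$$\mathbb P(\sigma_0\in\mathcal F)\le\exp\big(k^2\sqrt L\log(C\sqrt L)-k^2L/2\big)\le e^{-d^2/4}.$$
Together with Proposition 2, this shows that
$$\log\mathbb P(\sigma_0\in\mathcal G_u\cup\mathcal F)\le-\frac{d^2}{2L}+C\big(d^2L^{-5/4}+d\big).\tag{18}$$

*Step 2: it retains enough centers near every state.* We claim that every state $\rho$ satisfies
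$$\mathbb P\big(\mathsf D(\rho\|\sigma_0)\le\bar\epsilon,\ \sigma_0\in\mathcal G_u\cup\mathcal F\big)\ge C^{-d}\beta(\epsilon_1).\tag{19}$$
Let $Q$ be the spectral projection of $\rho$ onto $[0,z)$, and let $r$ be its rank.

Suppose first that $r\ge4k$. Since $\operatorname{Tr}[Q\rho]\le\epsilon$, inequality (2) shows that $\mathsf D(\rho\|\sigma)\le\epsilon_1$ implies $\operatorname{Tr}[Q\sigma]\le4\epsilon$. The $4k$ smallest eigenvalues of $\sigma$ then sum to at most $4\epsilon$, so $\sigma\in\mathcal F$. In this case (19) follows from (10).

Suppose now that $r<4k$. Put $\zeta=rz\le8L^{-5/4}\epsilon$ and
$$\rho'=\frac{\rho+zQ}{1+\zeta}\ge\frac z2I .$$
We first check that $\mathsf D(\rho'\|\sigma)\le\epsilon_1$ implies $\mathsf D(\rho\|\sigma)\le\bar\epsilon$. This is clear if $r=0$. Otherwise, $\operatorname{Tr}[Q\rho']\le2\zeta\le\epsilon$, so $\operatorname{Tr}[Q\sigma]\le4\epsilon$ by (2). Concavity of the logarithm gives $\operatorname{Tr}[Q\log\sigma]\le r\log(4\epsilon/r)$. Using $(p+z)\log(p+z)\ge p\log p+z\log z$, we find
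$$(1+\zeta)\mathsf D(\rho'\|\sigma)\ge\mathsf D(\rho\|\sigma)-\zeta\log(4\epsilon/\zeta)-2\zeta .$$
Thus $\mathsf D(\rho\|\sigma)\le\epsilon_1+C\epsilon L^{-5/4}\log L\le\bar\epsilon$, because $d\ge L$ and $L$ is large.

It remains to show that most centers close to $\rho'$ lie in $\mathcal G_u$. Let $t=\nu/(e^{\epsilon_1}-1)\asymp d^2/\epsilon$ and $S=t\rho'$. Then $S\ge sI$ with $s=tz/2\asymp dL^{-3/4}$. Under $\mathbb P_S$, the law of $\sigma_0$ is reweighted proportionally to $e^{-t\mathsf D(\rho'\|\sigma_0)}$. By (14),
$$\mathbb P\big(\mathsf D(\rho'\|\sigma_0)\le\epsilon_1,\ \sigma_0\notin\mathcal G_u\big)\le C^d\beta(\epsilon_1)\,\mathbb P_S(\sigma_0\notin\mathcal G_u).\tag{20}$$

Under $\mathbb P_S$, the trace $T_0$ remains independent of $\sigma_0$ and is Gamma with shape $d^2/2+t$. It is at most $Cd^2/\epsilon$ with probability at least $\frac12$. If this happens and $\sigma_0\notin\mathcal G_u$, then $Y_0$ has an eigenvalue below $\log(Cd)-C_1L^{3/4}$. Since $\psi(S+\frac12I)\ge(\log s)I$, this forces
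$$\|Y_0-\psi(S+\tfrac12I)\|>1+\tfrac12C_1L^{3/4}.$$
Lemma 1(iii) now gives $\mathbb P_S(\sigma_0\notin\mathcal G_u)\le4\cdot81^de^{-cC_1d}$, with $c$ independent of $C_1$. Choose $C_1$ so large that the right side of (20) is at most half the lower bound in (10) at radius $\epsilon_1$. This proves (19).

*Step 3: conclusion.* By (1), (18) and (19), the conditioned ensemble satisfies the hypothesis of Lemma 2 with
$$\alpha=\beta(\epsilon)\exp\Big(\frac{d^2}{2L}-C\big(d^2L^{-6/5}+d\big)\Big).$$
Hence $\log N(\epsilon)\le\nu L-d^2/(2L)+C(d^2L^{-6/5}+d)$, which completes Part (ii).

#### Lower bound in Part (iii)

Let $0<\epsilon\le\log d-\frac12$, $r_*=de^{-\epsilon-1}\ge e^{-1/2}$ and $r=\lceil r_*\rceil$. Then $y=r/r_*$ lies in $[1,2)$, and $r<d$. Moreover, $\log(d/r)\le\epsilon+1$ and
$$r(\log(d/r)-\epsilon)=r_*\,y(1-\log y)\ge r_*\big(1-\tfrac12(y-1)^2\big).$$
Proposition 1 gives
$$\log N(\epsilon)\ge\frac{d^2e^{-\epsilon-1}}{\epsilon+3}\Big(1-\frac12\big(1\wedge r_*^{-2}\big)\Big).\tag{21}$$

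#### Upper bound in Part (iii)

By Proposition 1, we may assume that $\epsilon$ exceeds a large constant. Put $a=e\epsilon$ and $\gamma=\epsilon-\log a-2/\epsilon>0$. Since $\epsilon\le\log d$, we have $\gamma+\log a+1/\epsilon\le\bar\epsilon$.

Draw a Haar orthonormal basis $v_1,\dots,v_d$. Independently, draw $h$ uniformly from the nonincreasing sequences in $\{0,\dots,\lfloor\log d\rfloor\}^d$, of which there are at most $(d+1)^{\log d}$. Our random center is
$$\sigma=\frac{\sum_je^{h_j}|v_j\rangle\langle v_j|}{\sum_je^{h_j}}.$$

The following weights prescribe how closely $v_j$ must align with the target. Let $\ell(x)=\log(d/(ax))$, and set
$$g(x)=1\wedge\frac{\gamma(\ell(x)+1)}{\ell(x)^2}\ \ (0<x<d/a),\qquad g(x)=1\ \ (x\ge d/a),\qquad g_j=\int_{j-1}^jg .$$
Fix $\rho$ with eigenvalues $p_1\ge\dots\ge p_d$. Let $\mathcal E$ be the event that, for every $j$,
$$h_j=\lfloor\log_+(dp_j/\epsilon)\rfloor\qquad\text{and}\qquad\langle v_j|\rho|v_j\rangle\ge(1-g_j)p_j .$$

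*Step 1: on $\mathcal E$, the center covers $\rho$.* On $\mathcal E$, we have $h_j\ge\log(dp_j/a)$ and $d^{-1}\sum_je^{h_j}\le1+1/\epsilon$. Therefore
$$\mathsf D(\rho\|\sigma)\le\log a+\frac1\epsilon+\sum_jg_jp_j\log\frac{dp_j}a .$$
The last sum is convex in $p$. Its maximum over nonincreasing probability vectors is attained at a vector that is uniform on the first $r$ coordinates, for some $r$. There it equals $\frac{\ell(r)}r\int_0^rg$. This is nonpositive if $\ell(r)\le0$. Otherwise it is at most $\gamma$, because $g(x)\le\gamma\,(x/\ell(x))'$ on $(0,r]$. Hence $\mathsf D(\rho\|\sigma)\le\bar\epsilon$.

*Step 2: the probability of $\mathcal E$.* Condition on $v_1,\dots,v_{j-1}$. Their orthogonal complement has dimension $d-j+1$, so it contains a unit vector $v$ in the span of the top $j$ eigenvectors of $\rho$. Then $\rho\ge p_j|v\rangle\langle v|$. Since $v_j$ is uniform on the unit sphere of this complement, $|\langle v_j,v\rangle|^2\ge1-g_j$ has conditional probability $g_j^{\,d-j}$. By Jensen's inequality,
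$$-\log\mathbb P(\mathcal E)\le C\log^2d+d\int_0^d\log\frac1{g(x)}\,dx .$$

The integrand vanishes unless $\ell(x)\ge\gamma$. For $\ell\ge\gamma$, we have $\ell^2/(\ell+1)\le\ell-1+1/\gamma$. Substituting $x=(d/a)e^{-\ell}$ and using $\log_+y\le(y-1)_+$ gives
$$\int_0^d\log\frac1g\le\frac d{a\gamma}\int_0^\infty e^{-\ell}\Big(\ell-\gamma-1+\frac1\gamma\Big)_+d\ell=\frac d\gamma\,e^{-\epsilon-1+2/\epsilon+1/\gamma}.$$
Lemma 2 now yields
$$\log N(\epsilon)\le\Big(1+\frac{C\log\epsilon}\epsilon\Big)\frac{d^2e^{-\epsilon-1}}\epsilon+C\log^2d .$$
The last term is absorbed into the error, since $d^2e^{-\epsilon}/\epsilon^2\ge d/\log^2d\ge c\log^2d$. With (21), this proves Part (iii).

#### Part (i)

For $\epsilon$ below a small universal constant, Part (ii) gives $\log N(\epsilon)\asymp d^2\log(1/\epsilon)$. Above that constant, the lower bound is (21). The upper bound follows from Proposition 1 when $\epsilon\le2$, and from Part (iii) when $\epsilon\ge2$. ∎

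## 6. Concluding Remarks

We determined the order of the logarithm of the smallest size of a model class that approximates every quantum state in relative entropy, for all radii up to $\log d-\frac12$. At small radii, the answer is governed by the BKM volume of states whose eigenvalues exceed roughly $\epsilon/d$. At large radii, it is governed by normalized projections of rank about $de^{-\epsilon-1}$.

Three questions remain open here. For a fixed radius, our bounds determine $d^{-2}\log N(\epsilon)$ only up to a constant factor, which tends to one at both extremes after letting $d\to\infty$. We have not determined the order of $\log N(\epsilon)$ throughout the window $\log d-\frac12<\epsilon<\log d$. Finally, our coverings are random, and it would be useful to find classes of comparable size over which the QMLP can be computed efficiently.
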